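# On Identifiability of Learned Representations from Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two softmax models that assign the same probabilities have linearly related representations, under a diversity condition. We ask what follows if the models only choose the same winner from each candidate set. For analytic context encoders of any two widths $M$ and $M'$, we prove that both scores are polynomials in the score of one common model of finite width. This holds for all inputs apart from those that induce at most $\binom{M+M'-2}{M-1}$ exceptional families of level sets, and that number is exact. We then recover linear identifiability. If the features of a model satisfy no polynomial relation, every model of width below $M(M+1)/2$ that makes the same choices has the same scores, up to a temperature and a shift for each input. This threshold is also exact. The candidates may lie on a two-dimensional manifold, however large the width.

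## 1 Introduction

Roeder, Metz and Kingma [1] study models that score a candidate $y$ for an input $x$ by $f(x)^\top g(y)$ and normalize over a random candidate set $S$. They show that the resulting probabilities determine the representations up to linear maps.

In retrieval and contrastive learning, such a model is used by taking the best candidate in $S$. Different training objectives can agree on the order of the candidates while distorting their scores nonlinearly [2]. Results that assume equal probabilities do not apply to such a pair.

If $S$ is a fixed list of classes, the winner says little about the representation. The randomness of $S$ in [1] changes this, since the winners of many candidate sets reveal the level sets of the score. This leads to our question: *how different can two models be if they make the same choices?*

They can certainly differ. Squaring a positive score preserves its choices, and the square is again an inner product, of width at most $M(M+1)/2$. Any other increasing distortion also preserves choices, and it may depend arbitrarily on $x$. We show that finite width leaves essentially only polynomial constructions.

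Our contributions are as follows.

- In Section 3.2, we prove that two models with the same choices are polynomials in a common model, with at most $\binom{M+M'-2}{M-1}$ exceptions. No diversity condition is needed.
- In Section 3.3, we determine the width below which choices identify a diverse model linearly.
- In Section 4, we verify the hypotheses for almost all weights of standard smooth networks, and give a version for ReLU networks.
- In Section 5, we show that all these bounds are attained, and that linear diversity alone is insufficient.

## 2 Model Family

### 2.1 Data Model

Inputs lie in an arbitrary set $\mathcal X$. Candidates lie in a connected real-analytic manifold $\mathcal Y$. A candidate set is a tuple $S=(y_1,\dots,y_K)$, where $K\ge2$ is fixed. For an input $x$, we use only candidates from a nonempty open set $U_x\subseteq\mathcal Y$. This set may be arbitrarily small, as when negatives are drawn close to the positive example.

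### 2.2 Canonical Form

A *model of width $M$* consists of an arbitrary map $f:\mathcal X\to\mathbb R^M$ and an analytic map $g:\mathcal Y\to\mathbb R^M$. As in [1], it defines

$$
p(y\mid x,S)=\frac{\exp(f(x)^\top g(y))}{\sum_{\tilde y\in S}\exp(f(x)^\top g(\tilde y))}. \tag{1}
$$

We compare a model $(f,g)$ of width $M$ with a model $(f',g')$ of width $M'$. Their scores are

$$
u_x(y)=f(x)^\top g(y),\qquad v_x(y)=f'(x)^\top g'(y).
$$

All differentials are taken in $y$.

## 3 Model Identifiability

### 3.1 Extending Identifiability to Choices

**Definition 1.** The models *agree at $x$* if, for some nonempty open $U_x$ and almost every $(y_1,\dots,y_K)\in U_x^K$,

$$
\operatorname{argmax}_i u_x(y_i)=\operatorname{argmax}_i v_x(y_i)
$$

as sets of indices.

On nonconstant analytic functions, real or complex valued, $du\wedge dv=0$ is an equivalence relation. We call its classes *foliations*. The foliation of an input $x$ is that of $u_x$. Two inputs have the same foliation when, away from critical points, they order nearby candidates in the same way up to reversal.

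**Lemma 1.** *If the models agree at $x$, then $du_x\wedge dv_x=0$ on $\mathcal Y$, and $u_x$ is constant if and only if $v_x$ is.*

**Proof.** If $du_x\wedge dv_x$ is not identically zero, it is nonzero somewhere in $U_x$ by analyticity. The image of $U_x$ under $(u_x,v_x)$ then contains a disc. Choose $K$ candidates whose images are distinct points on a line of negative slope. The two maximizers are unique and different, and they remain so on an open set of tuples. This contradicts agreement.

If one score is constant, the other ties on almost every tuple. It is therefore constant on $U_x$, and hence on $\mathcal Y$. ∎

### 3.2 Identifiability Analysis

**Theorem 1 (common root).** *Suppose that models of widths $M$ and $M'$ agree at every input. Then there exist*

- *a set $\mathcal E$ of at most $\binom{M+M'-2}{M-1}$ foliations,*
- *a dense open set $\mathcal Y^\circ\subseteq\mathcal Y$, an integer $N$, a map $f^\circ:\mathcal X\to\mathbb R^N$, and an analytic map $g^\circ:\mathcal Y^\circ\to\mathbb R^N$ that is a rational function of $(g,g')$,*

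*with the following property. For every $x$ whose foliation is not in $\mathcal E$, there are real univariate polynomials $P_x,Q_x$ such that, on $\mathcal Y^\circ$,*

$$
u_x=P_x(w_x),\qquad v_x=Q_x(w_x),\qquad w_x(y)=f^\circ(x)^\top g^\circ(y). \tag{2}
$$

*For all $M,M'\ge2$, the bound on $|\mathcal E|$ is attained.*

We call $(f^\circ,g^\circ)$ a *root* of the two models. The idea of the proof is that the pairs of scores with equal foliations form a projective variety. With too many foliations, this variety must contain a curve along which the foliation moves. Such a curve forces an algebraic relation between the scores, and then a polynomial parametrization of that relation.

**Proof.** Sharpness is shown in Section 5.1. Inputs with constant scores satisfy (2) with $f^\circ(x)=0$, so we disregard them.

Translate $g$ and $g'$ so that they vanish at a common point. This changes each score by a constant. Let $V$ and $V'$ be the complex spans of their coordinates. Neither contains a nonzero constant.

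Let $R=\mathbb C[g,g']$ be the ring of functions generated by all the coordinates. It is a domain because $\mathcal Y$ is connected. Write $F$ for its fraction field, and $R_n$ for the span of the monomials of degree at most $n$ in $(g,g')$. Define

$$
Z=\{([u],[v])\in\mathbb P(V)\times\mathbb P(V'):\ du\wedge dv=0\}.
$$

By Lemma 1, every input gives a point of $Z$. For a foliation $\kappa$, let $Z_\kappa\subseteq Z$ be the set where $u\in\kappa$. This is a linear condition on $u$, so $Z_\kappa$ is Zariski closed.

Call an irreducible closed subvariety of $Z$ *moving* if it is contained in no $Z_\kappa$. A moving curve meets each $Z_\kappa$ in finitely many points.

**Step 1: all possible roots lie in one finite-dimensional space.** Let $\tau$ be an indeterminate and put

$$
\widetilde R=\mathbb C[\tau,\tau g,\tau g']=\bigoplus_{n\ge0}\tau^nR_n .
$$

Its fraction field is $F(\tau)$. The integral closure of a finitely generated $\mathbb C$-domain is a finite module over it. Hence some nonzero $s=\sum_n\tau^ns_n\in\widetilde R$ multiplies the integral closure into $\widetilde R$.

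Suppose $w\in F$ satisfies $\sum_{j=0}^Dp_jw^j=u\in V$, with $D\ge1$ and $p_D\ne0$. Then

$$
\sum_{j=0}^D p_j\tau^{D-j}(\tau w)^j=\tau^{D-1}(\tau u),
$$

so $\tau w$ is integral over $\widetilde R$. Thus $s\tau w\in\widetilde R$, which gives $s_nw\in R_{n+1}$ for every $n$. Fix $n$ with $s_n\ne0$ and put $q=|s_n|^2$. Every such $w$ lies in

$$
W=q^{-1}R_{2n+1}.
$$

This space is finite-dimensional and contains the constants. Its elements are analytic on $\mathcal Y^\circ=\{q\neq0\}$.

For $D\ge1$, let $T_D$ be the set of $([u],[v])$ such that $u,v\in\operatorname{span}(1,w,\dots,w^D)$ for some nonconstant $w\in F$. We claim that $T_D$ is Zariski closed.

We may take $w$ in a fixed complement $W_0$ of the constants in $W$. The powers of a nonconstant function are linearly independent. So the condition says that each of the lists $(1,w,\dots,w^D,u)$ and $(1,w,\dots,w^D,v)$ is linearly dependent. Vanishing minors define this set in $\mathbb P(V)\times\mathbb P(V')\times\mathbb P(W_0)$. Its projection $T_D$ is therefore closed.

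**Step 2: along a moving curve, the scores are algebraically dependent.** Let $\Gamma\subseteq Z$ be a moving curve. We show that $u$ and $v$ are algebraically dependent over $\mathbb C$ at all but finitely many points of $\Gamma$.

Normalize one homogeneous coordinate in each factor to one. This gives a cofinite affine curve $\Gamma_0\subset\Gamma$ and representatives $u_t,v_t$ for $t\in\Gamma_0$. Let $E_n$ be the space of restrictions to $\Gamma_0$ of polynomials of degree at most $n$. Since $\Gamma_0$ is a curve, there is a constant $C$ with

$$
n+1\le\dim E_n\le C(n+1).
$$

Choose $t_1,t_2\in\Gamma_0$ with different foliations. Choose local coordinates $y_1,\dots,y_d$ on $\mathcal Y$ such that the coefficient of $dy_1\wedge dy_2$ in $du_{t_1}\wedge du_{t_2}$ is nonzero at the origin. Regard $u_t$ and $v_t$ as power series $u,v$ in $y$ with coefficients in $E_1$. Write $\lambda=\sum_j\ell_jy_j$ for the linear part of $u$. By our choice of coordinates, $\ell_1$ and $\ell_2$ are linearly independent over $\mathbb C$. Hence $\ell_2/\ell_1$ is transcendental over $\mathbb C$.

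Consider the polynomials

$$
H(X_1,X_2)=\sum_{0\le i,j\le n}c_{ij}X_1^iX_2^j,\qquad c_{ij}\in E_n.
$$

They form a space of dimension at least $(n+1)^3$. The series $h=H(u,v)$ has coefficients in $E_{3n}$ and satisfies $dh\wedge du=0$. Put $m=\dim E_{3n}$.

Suppose $h\ne0$, and let $h_k$ be its homogeneous part of lowest degree. Then $dh_k\wedge d\lambda=0$. Taking $\lambda$ as a linear coordinate over the field $\mathbb C(\Gamma)$ shows that $h_k=c\lambda^k$ for some nonzero $c\in\mathbb C(\Gamma)$. Reading off coefficients gives

$$
c\ell_1^k,\quad c\ell_1^{k-1}\ell_2,\quad\dots,\quad c\ell_2^k\ \in E_{3n}.
$$

These $k+1$ elements are linearly independent over $\mathbb C$, so $k<m$. Moreover, the coefficient of $y_1^k$ in $h$ is nonzero.

It follows that the linear map taking $h$ to its coefficients of $1,y_1,\dots,y_1^{m-1}$ is injective. The series $h$ therefore form a space of dimension at most $m^2\le C^2(3n+1)^2$. For large $n$, this is less than $(n+1)^3$, so some nonzero $H$ satisfies $H(u,v)=0$.

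Evaluating the coefficients of $H$ at $t$ gives a relation between $u_t$ and $v_t$, valid on $\mathcal Y$ by analyticity. The relation is nontrivial for all but finitely many $t$.

**Step 3: every moving curve lies in some $T_D$.** Call a subfield $L$, with $\mathbb C\subset L\subseteq F$, a *pencil* if it has transcendence degree one and is algebraically closed in $F$. Differentiating a minimal algebraic relation shows that all nonconstant elements of $R\cap L$ have the same foliation. Appendix A proves the following lemma.

**Lemma 2.** *For all but countably many pencils $L$, there is $w\in L$ with $R\cap L\subseteq\mathbb C[w]$.*

By Step 2, for all but finitely many $t$ the functions $u_t,v_t$ lie in a common pencil, namely the algebraic closure of $\mathbb C(u_t)$ in $F$. The pencils excluded by Lemma 2 account for countably many foliations, and hence for countably many points of $\Gamma$. All remaining points lie in $\bigcup_DT_D$.

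Since $\Gamma$ is uncountable, some $\Gamma\cap T_D$ is infinite. Since $T_D$ is closed, $\Gamma\subseteq T_D$.

**Step 4: counting the exceptions.** Any two points of an irreducible variety lie on an irreducible curve in it [3, §6]. Each point of a moving component of $Z$ can thus be joined to a point with a different foliation. By Step 3, it lies in some $T_D$.

Every other irreducible component of $Z$ has a single foliation. Let $\mathcal E$ be the set of these foliations.

The condition $du\wedge dv=0$ is linear in $u\otimes v$, so $Z$ is a linear section of the Segre variety $\mathbb P(V)\times\mathbb P(V')$. Cutting by a hyperplane never increases the sum of the degrees of the irreducible components. Hence $|\mathcal E|$ is at most the degree of the Segre variety:

$$
|\mathcal E|\le\binom{\dim V+\dim V'-2}{\dim V-1}\le\binom{M+M'-2}{M-1}.
$$

**Step 5: the root can be chosen real.** Suppose the foliation of $x$ is not in $\mathcal E$. Then $u_x,v_x\in\mathbb C[w]$ for some $w\in F$.

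By Lüroth's theorem, $\mathbb C(u_x,v_x)=\mathbb C(z)$ for a rational function $z$ of $w$. We choose $z$ to have a pole at $w=\infty$. Every finite value of $z$ is then attained at a finite value of $w$. So $u_x$ and $v_x$ have no finite poles as functions of $z$, and they belong to $\mathbb C[z]$.

The ring $\mathbb C[z]$ is the integral closure of $\mathbb C[u_x]$ in $\mathbb C(u_x,v_x)$. As the scores are real, it is stable under complex conjugation. Thus $\bar z$ also generates it, and $\bar z$ is an affine function of $z$. One of $\operatorname{Re}z$ and $\operatorname{Im}z$ is therefore a real generator. Call it $w_x$. The polynomials expressing $u_x$ and $v_x$ in terms of $w_x$ are real.

By Step 1, $w_x\in W$. Let $g^\circ$ list a real basis of the real-valued elements of $W$, and let $f^\circ(x)$ be the coordinate vector of $w_x$. This proves (2). ∎

### 3.3 Linear Identifiability

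Now give $\mathcal X$ a probability distribution. We call $(f,g)$ *diverse* if:

1. for every $a\ne0$, $a^\top f(x)\neq0$ almost surely;
2. the differences $g(y)-g(\tilde y)$ span $\mathbb R^M$;
3. the Jacobian of $g$ has rank at least two somewhere.

We call $f$ *polynomially diverse* if $H(f(x))\ne0$ almost surely for every nonzero homogeneous polynomial $H$. We call $g$ *polynomially diverse* if no nonzero polynomial vanishes on $g(\mathcal Y)$.

Let $r$ be the largest number of algebraically independent coordinates of $g$. Condition 3 gives $2\le r\le M$, and $r=M$ exactly when $g$ is polynomially diverse.

**Theorem 2 (width gap).** *Let $(f,g)$ be diverse, and assume one of the following:*

*(a) $f$ is polynomially diverse; set $M_*=rM-\binom r2$.*

*(b) $g$ is polynomially diverse; set $M_*=2M-1$.*

*Let $(f',g')$ be any model that agrees with $(f,g)$ at almost every input. Then $v_x$ is a polynomial in $u_x$ for almost every $x$. If $M'<M_*$, then*

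$$
v_x=c(x)u_x+b(x)\ \text{ with }c(x)>0\ \text{ almost surely},\qquad g=Bg'+\beta, \tag{3}
$$

*for a fixed matrix $B$ and vector $\beta$. If the second model also satisfies conditions 1 and 2, then $M'=M$, $B$ is invertible, and $f'(x)=c(x)B^\top f(x)$ almost surely.*

*The thresholds are sharp for every $M\ge2$ and, in case (a), for every $2\le r\le M$.*

In either case $M_*\ge2M-1>M$, so models of equal width are covered. If both encoders are polynomially diverse, case (a) gives $M_*=M(M+1)/2$.

**Proof.** Sharpness is shown in Section 5.2. Discard the null set where agreement fails, and use the notation from the proof of Theorem 1.

For a foliation represented by $h$, the set $\{a\in\mathbb R^M:d(a^\top g)\wedge dh=0\}$ is a proper subspace, by condition 3. Condition 1 therefore implies that, almost surely, the scores are nonconstant and (2) holds.

**Step 1: $\deg P_x=1$ almost surely.** In case (a), we use Bertini's theorem in the following form [4, Théorème 6.3]. Let $\gamma$ be a morphism from an irreducible complex variety to $\mathbb C^M$ whose image has dimension at least two. Then there is a nonzero polynomial $\Psi(a,c)$ such that $\{a^\top\gamma=c\}$ is irreducible whenever $\Psi(a,c)\ne0$.

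Apply this to $g$ on $\operatorname{Spec}R[1/q]$. Its image has dimension $r\ge2$. On this variety, $w_x$ is a nonconstant regular function, so it takes all but finitely many complex values.

Suppose $\deg P_x\ge2$. For all but finitely many $c$, the set $\{u_x=c\}$ is a disjoint union of at least two nonempty level sets of $w_x$. Hence $\Psi(sf(x),\cdot)\equiv0$ for every scalar $s\neq0$. Fix a nonzero coefficient $\psi(a)$ of $\Psi$ as a polynomial in $c$. Every homogeneous component of $\psi$ then vanishes at $f(x)$. By polynomial diversity, this has probability zero.

In case (b), the algebraic closure of $\mathbb C(g)$ in $F$ is a finite extension of $\mathbb C(g)$, so it has finitely many intermediate fields. Each $\mathbb C(g,w_x)$ is one of them.

Suppose $x$ and $\tilde x$ give the same field, and $f(x),f(\tilde x)$ are linearly independent. Extend $z_1=u_x$, $z_2=u_{\tilde x}$ to a basis $z_1,\dots,z_M$ of $V$. This basis is algebraically independent, so

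$$
\mathbb C(g,w_x)=\mathbb C(w_x,z_2,\dots,z_M)
$$

is purely transcendental over $\mathbb C(z_2)$. Its element $w_{\tilde x}$ is algebraic over $\mathbb C(z_2)$, and therefore lies in $\mathbb C(z_2)$. Thus $\deg P_{\tilde x}=1$. Consequently, the vectors $f(x)$ with $\deg P_x\ge2$ lie on finitely many lines. This also has probability zero.

In both cases, $v_x=\varphi_x(u_x)$ almost surely, for a nonconstant real polynomial $\varphi_x$.

**Step 2: a nonlinear $\varphi_x$ requires width $M_*$.** Suppose that, for some $D\ge2$, the set $\mathcal X_D=\{x:\deg\varphi_x=D\}$ is not contained in a null set. Let $G_j$ be the complex span of the monomials of degree at most $j$ in $g$. For $x\in\mathcal X_D$, the image of $v_x$ in $G_D/G_{D-1}$ is a nonzero multiple of $(f(x)^\top g)^D$. Hence

$$
M'\ \ge\ \dim\operatorname{span}\{(f(x)^\top g)^D\bmod G_{D-1}:\ x\in\mathcal X_D\}. \tag{4}
$$

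In case (b), use condition 1 to choose $2M-1$ vectors in $f(\mathcal X_D)$, any $M$ of which are independent. Single out one vector and split the others into two groups of $M-1$. Each group spans a hyperplane, defined by a linear form $\ell$ or $\tilde\ell$. The form $\ell^{D-1}\tilde\ell$ vanishes at all the chosen vectors except the one singled out. Their $D$-th tensor powers are therefore independent. Since $g$ satisfies no polynomial relation, (4) gives $M'\ge2M-1$.

In case (a), no nonzero form of degree $D$ vanishes on $f(\mathcal X_D)$. So the span in (4) is all of $G_D/G_{D-1}$.

To bound its dimension, choose a smooth point of $\operatorname{Spec}\mathbb C[g]$. After centering, $r$ of the coordinates of $g$ are local coordinates there. Expand each nonzero element of $\mathbb C[g]$ in these coordinates and record its lexicographically least exponent. Let $A_j\subset\mathbb N^r$ be the set of exponents obtained from $G_j$. Then

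$$
|A_j|=\dim G_j,\qquad A_D\supseteq A_{D-1}+A_1,\qquad |A_{D-1}|\ge|A_1|=M+1,
$$

and $A_1$ contains $0$ and the $r$ unit vectors.

Ruzsa's inequality [5] states that if $A,A'\subset\mathbb R^r$ are finite, $|A|\ge|A'|$, and $A+A'$ has affine dimension $r$, then $|A+A'|\ge|A|+r|A'|-\binom{r+1}2$. It gives

$$
M'\ge|A_D|-|A_{D-1}|\ge r(M+1)-\binom{r+1}2=M_* .
$$

**Step 3: the linear maps.** If $M'<M_*$, then $\varphi_x$ is almost surely affine. Its slope is positive because the models agree. Choose $M$ such inputs with independent vectors $f(x)$, and solve $f(x)^\top g=(v_x-b(x))/c(x)$ for $g$. This gives $g=Bg'+\beta$, and $B$ has rank $M$ by condition 2.

Substituting back, $(f'(x)-c(x)B^\top f(x))^\top g'$ is constant in $y$. Condition 2 for $g'$ gives $f'(x)=c(x)B^\top f(x)$. Condition 1 for $f'$ makes $B^\top$ surjective, so $M'=M$. ∎

### 3.4 Discussion of the Diversity Conditions

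Conditions 1 and 2 play the role of the linear diversity conditions of [1]. Section 5.3 shows that polynomial diversity cannot be dropped for both encoders.

Some form of condition 3 is also needed. If $\mathcal Y$ is an interval, all strictly increasing scores make the same choices. Our results likewise do not cover finite vocabularies, where strict rankings survive small perturbations of the scores.

The remaining ambiguity is unavoidable, since rescaling $f(x)$ by a positive number or translating $g$ changes no choice. Polynomial diversity is required of only one of the two models.

## 4 Varieties of Models Identified by Their Choices

**Smooth networks.** The hypotheses hold generically even when the data have much lower dimension than the representation. The proof of the next statement is in Appendix B.

**Proposition 1.** *Consider a multilayer perceptron with biases, at least one hidden layer, all hidden widths at least $M\ge2$, and an affine output in $\mathbb R^M$. Let its activation be tanh, sigmoid, softplus, SiLU or GELU. Restrict it to a connected analytic submanifold of positive dimension. For almost every choice of weights, its outputs are algebraically independent. If the submanifold has dimension at least two, then for almost every choice of weights the Jacobian also has rank at least two somewhere.*

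A nonzero analytic function vanishes only on a null set. So if $x$ has a density on such a submanifold and $\dim\mathcal Y\ge2$, Theorem 2 applies with $M_*=M(M+1)/2$ for almost all weights of the two encoders. At the width $M=64$ of the image experiments in [1], the threshold is $2080$.

**Cosine similarity.** Normalizing $f$ does not affect its polynomial diversity. If the model is diverse and $g(\mathcal Y)$ is Zariski dense in the unit sphere, then $r=M-1$. Case (a) then gives $M_*=M(M+1)/2-1$.

**Models of optimal accuracy.** Suppose that labels follow (1) for a model satisfying Theorem 2, and that $S$ given $x$ has a positive density on $U_x^K$. Let a second model attain the Bayes-optimal top-one accuracy, with ties broken uniformly. Almost surely it selects a maximizer of $u_x$. That maximizer is unique for almost every tuple, so the models agree at almost every input. If $M'<M_*$, then (3) holds, whichever loss was used to train the second model.

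**ReLU networks.** For piecewise affine encoders, a direct argument removes the restriction on width.

**Proposition 2.** *Let $\mathcal Y\subseteq\mathbb R^d$ be open and convex. Let $g,g'$ be continuous, and affine on each cell of a finite hyperplane arrangement. Suppose that the Jacobian of $g$ has rank at least two on every cell, and that $f$ satisfies condition 1. If the models agree at almost every input with $U_x=\mathcal Y$, then (3) holds for every $M'$.*

**Proof.** The map $g$ is nonconstant on every cell and on every facet between two cells. By condition 1, so is $u_x$ almost surely. Lemma 1, applied to a cell, gives $dv_x=c\,du_x$ there for a constant $c$. Restricting to a facet shows that adjacent cells have the same constant. The cells are connected through facets, so $v_x=c(x)u_x+b(x)$. Conclude as in Step 3 of Theorem 2. ∎

## 5 Validation by Exact Examples

### 5.1 The Number of Exceptions

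Let $M,M'\ge2$ and $\mathcal Y=(0,\infty)^2$. Put $\ell_i=y_1+iy_2$ for the integers $i=1,\dots,M$. Let $\mathcal X$ consist of the vectors $n\in\mathbb Z_{\ge0}^M$ with sum $M'-1$, and set

$$
u_n=\sum_{i=1}^Mn_i\log\ell_i,\qquad v_n=\prod_{i=1}^M\ell_i^{n_i}.
$$

The first model has width $M$. The second has width $M'$, since each $v_n$ is a binary form of degree $M'-1$. They agree because $v_n=e^{u_n}$. For the same reason $u_n$ and $v_n$ are algebraically independent, so (2) fails at every input.

Each $du_n$ takes the value $M'-1$ on the vector field $y_1\partial_1+y_2\partial_2$. So if $du_n$ and $du_{\tilde n}$ are proportional, they are equal. Then $v_n/v_{\tilde n}$ is constant, and unique factorization gives $n=\tilde n$. Thus there are exactly $|\mathcal X|=\binom{M+M'-2}{M-1}$ exceptional foliations.

### 5.2 The Width Thresholds

For case (a), let $f(x)=x$ be uniform on $(0,1)^M$. On $\mathcal Y=(0,\infty)^r$, take

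$$
g(y)=(y_1,\ y_1y_2,\ \dots,\ y_1y_2^{M-r+1},\ y_3,\ \dots,\ y_r).
$$

This model satisfies the hypotheses with the given $r$. Put $n=M-r+2$. The number of distinct products of two coordinates of $g$ is

$$
(2n-1)+n(r-2)+\binom{r-1}2=rM-\binom r2.
$$

Hence $v_x=u_x^2$ is a model of width $M_*$. It makes the same choices and violates (3).

For case (b), let $x$ be uniform on $(0,1)$, let $f(x)=(1,x,\dots,x^{M-1})$, and let $g(y)=y$ on $(0,\infty)^M$. Then $u_x^2$ has degree $2M-2$ in $x$, so it is a model of width $2M-1$.

### 5.3 Linear Diversity Is Insufficient

For $x$ uniform on $(0,1)$ and $y\in(0,\infty)^2$, let

$$
u_x=(y_1+xy_2)^2,\qquad v_x=(1+y_1+xy_2)^2 .
$$

These are diverse models of width three, with $f=f'=(1,2x,x^2)$ and

$$
g=(y_1^2,\ y_1y_2,\ y_2^2),\qquad g'=((1+y_1)^2,\ (1+y_1)y_2,\ y_2^2).
$$

They make the same choice from every candidate set, yet $g$ is not an affine function of $g'$. Since $v_x=(1+\sqrt{u_x})^2$, neither score is a polynomial in the other. Their root is $y_1+xy_2$. The third model in Theorem 1 is therefore necessary.

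## 6 Related Work

The closest work is [1], together with the related theorem of Khemakhem et al. [6] for energy-based models. Marconato et al. [7] describe equivalent models of different widths. Gupta et al. [8] align contrastive models whose scores agree up to a constant, and Nielsen et al. [9] bound representational dissimilarity by a distance between logits. These results need numerical agreement of probabilities or scores, exact or approximate. Ours need only local choices, at the cost of regularity of the context encoders and a continuum of candidates. The final linear algebra in Theorem 2 is that of [1].

Shi et al. [2] show, in a finite Gibbs model, that different contrastive objectives can agree in order while differing by a monotone link. Finlayson et al. [10] recover the column space of a finite unembedding matrix from token rankings, assuming Gaussian hidden states and equal logit variances. The uniqueness theorems for ordinal embedding and unfolding in [11, 12] compare Euclidean configurations in the same dimension, one of which fills an open set. Our encoders may have different widths and images of arbitrary codimension.

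When $g(\mathcal Y)$ is open in $\mathbb R^M$, the appearance of polynomials is classical: a vanishing sum of continuous ridge functions in distinct directions has locally polynomial terms [13]. Section 5.3 shows that the link between two scores need not be polynomial on a curved image. Linear relations among functions with prescribed foliations are the subject of web geometry [14]. Coman and Poletsky [15] express two algebraically dependent entire functions through a common function. In Theorem 1 the functions need not be entire, and their algebraic dependence has to be proved.

Several tools are borrowed. Step 2 of Theorem 1 adapts the dimension count of Siegel [16], in the spirit of Hartshorne's version for formal neighborhoods with ample normal bundle [17]. Lemma 2 combines the classical rigidity of irrational pencils with the argument behind Rosenlicht's unit theorem [18]. The number $rM-\binom r2$ is the quadratic Hilbert function of a variety of minimal degree, which suggested the first example in Section 5.2. To our knowledge, the common root, its exact number of exceptions, and the width thresholds for identification from choices are new.

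## 7 Conclusion

Choices leave each score free up to an arbitrary increasing function, but finite width removes almost all of this freedom. Outside a sharply bounded set of exceptions, two analytic models with the same choices are polynomials in one common model. For generic smooth encoders, any alternative that is not linearly equivalent needs width at least $M(M+1)/2$. These are exact population statements. A quantitative version, for models that agree on most candidate sets, remains open.

## Appendix A: Proof of Lemma 2

By resolution of singularities, there is a smooth projective variety $\Omega$ with function field $F$. A pencil $L$ is finitely generated, so it is the function field of a smooth projective curve $C_L$. The inclusion $L\subseteq F$ gives a dominant rational map $\Omega\dashrightarrow C_L$. Let $\Sigma_L$ be the set of points of $C_L$ at which some element of $R\cap L$ has a pole.

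If $C_L$ has genus zero and $|\Sigma_L|\le1$, choose a generator $w$ of $L$ whose pole contains $\Sigma_L$. Then $R\cap L\subseteq\mathbb C[w]$. We show that each of the other two cases occurs for only countably many $L$.

**Genus zero, with distinct points $p_1,p_2\in\Sigma_L$.** Choose $z\in L$ with divisor $p_1-p_2$, so that $L=\mathbb C(z)$. Suppose that $z$ vanishes along a prime divisor $\Delta\subset\Omega$. The restriction of $\operatorname{ord}_\Delta$ to $L$ is then a positive multiple of $\operatorname{ord}_{p_1}$. So some element of $R$ has a pole along $\Delta$, and hence so does some coordinate of $(g,g')$. The same argument, with $p_2$, applies to the poles of $z$.

The divisor of $z$ on $\Omega$ is therefore supported on a fixed finite set of prime divisors. There are countably many such divisors. Each determines $z$ up to a scalar, and so determines $L$.

**Positive genus.** Embed $C_L$ in its Jacobian $J$. A rational map from a smooth projective variety to an abelian variety is a morphism, and up to translation it factors through the Albanese map by a homomorphism [19, Ch. II]. Let $h:\operatorname{Alb}(\Omega)\to J$ be the homomorphism obtained from $\Omega\dashrightarrow C_L\subset J$.

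The quotient $\operatorname{Alb}(\Omega)/\ker h$ embeds in $J$. So $L$ is the pullback of the function field of the image of $\Omega$ in this quotient, and $\ker h$ determines $L$.

A complex abelian variety has only countably many algebraic subgroups. Indeed, the identity component of a subgroup is determined by a sublattice of the period lattice. The subgroup is then determined by a finite set of torsion points in the quotient by that component. ∎

## Appendix B: Proof of Proposition 1

Each listed activation is analytic on $\mathbb R$ and has the form $\sigma(s)=p(s)+\tilde p(s)\varepsilon(s)$, where $p$ and $\tilde p\ne0$ are polynomials and $\varepsilon>0$. Explicitly, the five activations are

$$
1-\frac2{1+e^{2s}},\quad 1-\frac1{1+e^s},\quad s+\log(1+e^{-s}),\quad s-\frac s{1+e^s},\quad s-s(1-\Phi(s)),
$$

where $\Phi$ is the standard normal distribution function. In each case, $-\log\varepsilon(s)\sim cs^k$ as $s\to\infty$, for some $c>0$ and $k\in\{1,2\}$.

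Choose $\alpha_1,\dots,\alpha_M>0$ such that the numbers $\alpha_i^k$ are linearly independent over $\mathbb Q$. Distinct monomials in the functions $\varepsilon(\alpha_is)$ have distinct exponential decay rates. In a relation with coefficients in $\mathbb R[s]$, the slowest-decaying term could not cancel. These functions are therefore algebraically independent over $\mathbb R(s)$, and so are the functions $\sigma(\alpha_is)$. By analyticity, this remains true on every interval.

Let $s$ be an input coordinate that is nonconstant on the submanifold, and let $M$ units of the first layer compute $\sigma(\alpha_is)$. Fix a degree $D$. The monomials of degree at most $D$ in these functions are linearly independent. So there are points of the submanifold at which their square evaluation matrix is invertible.

The later layers can transmit these finitely many values with arbitrarily small error. Indeed, if $\sigma'(b)\neq0$, then

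$$
\frac{\sigma(b+\delta t)-\sigma(b)}{\delta\,\sigma'(b)}\longrightarrow t\qquad(\delta\to0).
$$

The corresponding determinant for the network outputs is thus an analytic function of the weights that is not identically zero. It vanishes only on a null set. Taking the union over $D$ proves algebraic independence for almost all weights.

For the rank statement, choose two input coordinates whose differentials on the submanifold are independent at some point. Transmit them through the network in the same way. The limit above also holds for first derivatives, so a $2\times2$ minor of the Jacobian at that point is nonzero for some weights. By analyticity, it is nonzero for almost all weights. ∎
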